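\documentclass[a4paper,11pt]{article}

\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Ssym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Gmap}{\mathcal G}
\newcommand{\Rp}{R_{\mathrm p}}
\newcommand{\Rd}{R_{\mathrm d}}
\newcommand{\Rg}{R_{\mathrm g}}
\newcommand{\Nlong}{\mathcal N_{\mathrm{long}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Long-Step Analysis of the One-Factorization Arc-Search Methods for Semidefinite Programming with a Homogeneous Self-Dual Embedding}
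\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-factorization arc-search method (OFAS) of Yamashita and Yang and its curvature-amplified variant (CA-OFAS) are wide-neighborhood interior-point methods for semidefinite programming (SDP). For matrices of order $n$, they reach homogeneous accuracy $\varepsilon$ within $O(n\log(1/\varepsilon))$ iterations.
We give a short, self-contained proof of this theorem for the unmodified methods.
The proof starts from an exact identity: every candidate step, whatever its damping or amplification, multiplies the average complementarity and the residuals by the same factor.
Consequently, an auxiliary scalar in the corrector is always zero, and two of the four acceptance conditions always hold.
The other two follow from a norm bound on the whole step.
The resulting contraction constant is better than the original one, and solutions of the SDP are recovered without assuming that the optimal sets are bounded.
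\end{abstract}

\section{Introduction}
\label{sec:introduction}

Primal--dual interior-point methods for semidefinite programs (SDPs) are often applied to a homogeneous self-dual (HSD) embedding, which makes a feasible starting point unnecessary. The approach was introduced for linear programming by Ye, Todd, and Mizuno \cite{YTM}, simplified by Xu, Hung, and Ye \cite{XHY}, and carried over to SDP by Potra and Sheng \cite{PS}, among others. Long-step methods keep their iterates in a wide neighborhood of the central path. Their classical analysis compares a first-order gain in centrality with a second-order error; see \cite{KMY} and \cite[Chapter~5]{Wright} for linear programming and Monteiro and Zhang \cite{MZ} for SDP.

Arc-search methods move along an ellipse instead of a line \cite{Yang}. Yamashita and Yang \cite{YY} combined such an arc with the HSD embedding and Nesterov--Todd (NT) scaling \cite{NT}. Their methods, OFAS and CA-OFAS, correct the point on the arc without factorizing a second Karush--Kuhn--Tucker (KKT) matrix. Their main theorem \cite[Theorem~4.7 and Corollary~4.8]{YY} states that both methods are well defined and need $O(n\log(1/\varepsilon))$ iterations.

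We know of no proof of that theorem other than the original one. It allows the average complementarity to drift relative to the residuals, and therefore has to estimate the drift, a scalar $\zeta$ that compensates for it, and a measure $\mathcal J$ that monitors it. It also bounds four correction directions and a third-order arc remainder separately, and then fits these bounds into a window of angles and damping factors \cite[Sections~4.1--4.3 and Appendix~A.2]{YY}.

Our starting point is that the drift is zero. For Newton steps in the HSD model, the equal decrease of complementarity and residuals is classical \cite{XHY,PS}; see \cite[Section~4.1]{ZFD} for a recent use. Dahl and Andersen \cite{DA} have the same property for a step with a Mehrotra-type corrector. The underlying orthogonality is also proved in \cite{YY}, for the first-order direction and for directions with zero residual. We observe that it holds on a linear space containing every candidate step of both methods. This has three consequences.
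\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.15em,topsep=0.25em]
\item The scalar $\zeta$ vanishes, and the well-definedness and progress tests are passed by every candidate (Lemma~\ref{lem:exact}). No estimate is needed for them.
\item The arc step and its correction can be treated as one direction, to which the classical long-step argument applies (Proposition~\ref{prop:small}). Second-order bounds and a single threshold suffice. This gives the main theorem with a better constant (Theorem~\ref{thm:main} and Remark~\ref{rem:constants}).
\item The standard lower bound on the homogenizing variable becomes available, so that recovery of an SDP solution does not require bounded optimal sets (Corollary~\ref{cor:recovery}).
\end{enumerate}

Section~\ref{sec:framework} fixes the notation and proves the standard facts that we use. Section~\ref{sec:methods} restates the two methods. The analysis is in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. Only definitions are taken from \cite{YY}.

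\section{The HSD Embedding and NT Coordinates}
\label{sec:framework}

\subsection{The SDP and Its Embedding}

Let $\Ssym^n$ be the space of symmetric matrices of order $n$, with inner product $X\bullet S:=\tr(XS)$. The symbol $\norm{\cdot}$ denotes the Euclidean or Frobenius norm. Given $C\in\Ssym^n$, $b\in\R^m$, and a linear map $\A:\Ssym^n\to\R^m$, the primal and dual problems are
\[
 p^*:=\inf\{C\bullet X\mid \A(X)=b,\ X\succeq0\},\qquad
 d^*:=\sup\{b^Ty\mid \A^*(y)+S=C,\ S\succeq0\}.
\]
As in \cite{YY}, the following assumption is in force throughout.

\begin{assumption}[Independent constraints]
\label{ass:surjective}
$\A$ maps onto $\R^m$; equivalently, its adjoint $\A^*$ is injective.
\end{assumption}

Put $\nu:=n+1$. For any HSD vector $V=(X,y,S,\tau,\kappa)\in\Ssym^n\times\R^m\times\Ssym^n\times\R\times\R$, whether a point or a direction, define
\[
 \Rp(V):=\A(X)-b\tau,\qquad \Rd(V):=\A^*(y)+S-C\tau,\qquad \Rg(V):=C\bullet X-b^Ty+\kappa.
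\]
The linear residual map is $\Psi:=(\Rp,\Rd,\Rg)$. The average complementarity and the progress measure are
\[
 \mu(V):=\frac{X\bullet S+\tau\kappa}{\nu},\qquad
 \mathcal Q(V):=\max\{\mu(V),\norm{\Rp(V)},\norm{\Rd(V)},|\Rg(V)|\}.
\]
Substitution gives $\nu\mu(V)=X\bullet\Rd(V)-y^T\Rp(V)+\tau\Rg(V)$, and hence the usual skew-symmetry relation
\begin{equation}
 \Psi(V)=0\quad\Longrightarrow\quad\mu(V)=0.
 \label{eq:skew}
\end{equation}

The vector $V$ is \emph{strictly interior} if $X,S\succ0$ and $\tau,\kappa>0$. In that case $\Diag(XS,\tau\kappa)$ has positive real eigenvalues. For fixed $\gamma\in(0,1)$, the wide neighborhood $\Nlong(\gamma)$ consists of the strictly interior $V$ for which all these eigenvalues are at least $\gamma\mu(V)$.

\subsection{NT Coordinates and the KKT Operator}

Fix a current iterate $W=(X,y,S,\tau,\kappa)\in\Nlong(\gamma)$. Written without an argument, $\mu$ means $\mu(W)$. Let $\mathcal E\subset\Ssym^\nu$ be the space of block-diagonal matrices with blocks of orders $n$ and $1$. It has the identity $\bar I$ and the product $A\circ A':=(AA'+A'A)/2$.

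An NT scaling at $W$ is an invertible matrix $M$ with $MXM^T=M^{-T}SM^{-1}$, for example the positive definite square root of $X^{-1/2}(X^{1/2}SX^{1/2})^{1/2}X^{-1/2}$. With $\xi:=\sqrt{\kappa/\tau}$, the NT coordinates of $V=(V_X,v_y,V_S,v_\tau,v_\kappa)$ are
\[
 P(V):=\Diag(MV_XM^T,\ \xi v_\tau),\qquad
 R(V):=\Diag(M^{-T}V_SM^{-1},\ \xi^{-1}v_\kappa).
\]
Thus $V$ is strictly interior if and only if $P(V),R(V)\succ0$, and $P(V)R(V)$ is similar to $\Diag(V_XV_S,v_\tau v_\kappa)$. Set
\[
 \Phi(V):=P(V)\circ R(V),\qquad
 \B(V,V'):=P(V)\circ R(V')+P(V')\circ R(V).
\]
Then
\begin{equation}
 \Phi(V+V')=\Phi(V)+\B(V,V')+\Phi(V'),\qquad
 \tr\Phi(V)=P(V)\bullet R(V)=\nu\mu(V).
 \label{eq:quadratic}
\end{equation}
Write $Q:=P(W)=R(W)$ and $H:=\Phi(W)=Q^2$. Since $W\in\Nlong(\gamma)$,
\begin{equation}
 H\succeq\gamma\mu\bar I,\qquad Q\succeq\sqrt{\gamma\mu}\,\bar I,\qquad \tr H=\nu\mu.
 \label{eq:H}
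\end{equation}
Finally, define the KKT operator and a seminorm on HSD vectors by
\[
 \mathcal L[D]:=\bigl(\Psi(D),\B(W,D)\bigr),\qquad
 |D|:=\frac{\norm{P(D)+R(D)}}{\sqrt{\gamma\mu}},
\]
and note that $\B(W,D)=Q\circ(P(D)+R(D))$. The next lemma collects standard facts; compare \cite{MZ,YY}.

\begin{lemma}[Basic properties of the NT coordinates]
\label{lem:basic}
Let $W\in\Nlong(\gamma)$.
\begin{enumerate}[label=(\roman*),itemsep=0.15em]
\item The map $A\mapsto Q\circ A$ is injective, and $|D|\le\norm{\B(W,D)}/(\gamma\mu)$ for every $D$.
\item If $\mu(D)=0$, then $\norm{P(D)}^2+\norm{R(D)}^2=\gamma\mu|D|^2$ and $\norm{\Phi(D)}\le\frac12\gamma\mu|D|^2$.
\item The operator $\mathcal L$ is a bijection onto $(\R^m\times\Ssym^n\times\R)\times\mathcal E$.
\item If $V$ is strictly interior and $\lambda_{\min}(\Phi(V))\ge\gamma\mu(V)$, then $V\in\Nlong(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
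For $A\in\mathcal E$ we have $A\bullet(Q\circ A)=\tr(AQA)\ge\sqrt{\gamma\mu}\,\norm A^2$. Hence $\norm{Q\circ A}\ge\sqrt{\gamma\mu}\,\norm A$, which gives (i).

In (ii), $P(D)$ and $R(D)$ are orthogonal by \eqref{eq:quadratic}. This gives the equality, and the inequality follows from $\norm{\Phi(D)}\le\norm{P(D)}\norm{R(D)}$.

For (iii), suppose that $\mathcal L[D]=0$. Then $\mu(D)=0$ by \eqref{eq:skew} and $|D|=0$ by (i), so $P(D)=R(D)=0$ by (ii). The remaining component $d_y$ satisfies $\A^*(d_y)=\Rd(D)=0$, so $D=0$. The domain and the target have the same dimension.

For (iv), let $\lambda$ be any eigenvalue of $P(V)R(V)$. It is real, and a real unit eigenvector $v$ gives $\lambda=v^TP(V)R(V)v=v^T\Phi(V)v\ge\gamma\mu(V)$.
\end{proof}

\section{The OFAS and CA-OFAS Iterations}
\label{sec:methods}

This section restates the methods of \cite[Section~3]{YY}. One formula covers both: the amplification factor is $\eta=1$ for an OFAS candidate and $\eta>1$ for an amplified candidate.

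\subsection{Directions and Corrected Candidates}

Define a linear map $\Gmap$ on $\mathcal E$ by $\mathcal L[\Gmap(A)]=(0,-A)$. By Lemma~\ref{lem:basic}(i),
\begin{equation}
 |\Gmap(A)|\le\frac{\norm A}{\gamma\mu}.
 \label{eq:G}
\end{equation}
The first-order, second-order, centering, and unit directions are given by
\[
 \mathcal L[\dot W]=(\Psi(W),H),\qquad
 \ddot W:=\Gmap(2\Phi(\dot W)),\qquad
 D^{\rm cen}:=\Gmap(H-\mu\bar I),\qquad
 D^{\rm unit}:=\Gmap(-\bar I).
\]

A candidate is specified by $\eta$, an angle $\alpha$ with $\sigma:=\sin\alpha\in(0,1)$, a centering parameter $\rho\in[0,1]$, and a damping factor $\beta\in(0,1]$. Put $\psi:=1-\cos\alpha$, so that $\sigma^2=2\psi-\psi^2$. The point on the arc is $W+U$, where
\[
 U:=-\sigma\dot W+\eta\psi\ddot W.
\]
The corrector, which the methods assemble term by term from stored directions, is $D^{\rm cor}:=\Gmap(\Delta)$ with
\begin{align*}
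 \Delta:={}&\rho(1-\sigma)(H-\mu\bar I)-\eta\sigma\psi\,\B(\dot W,\ddot W)
 +\eta^2\psi^2\{\Phi(\ddot W)-\Phi(\dot W)\}\\
 &+(\eta-1)\psi\{(\eta+1)\psi-2\}\,\Phi(\dot W).
\end{align*}
The total coefficient of $\Phi(\dot W)$ is $2\psi-\psi^2-2\eta\psi=\sigma^2-2\eta\psi$. Expanding $\Phi(U)$ by \eqref{eq:quadratic}, we therefore obtain the shorter form
\begin{equation}
 \Delta=\rho(1-\sigma)(H-\mu\bar I)+\Phi(U)-2\eta\psi\,\Phi(\dot W).
 \label{eq:Delta}
\end{equation}
The methods determine a scalar $\zeta$ from
\begin{equation}
 \mu(W+U+D^{\rm cor}+\zeta D^{\rm unit})=(1-\sigma)\mu,
 \label{eq:zeta}
\end{equation}
and the candidate point is
\[
 W^+:=W+U+\beta(D^{\rm cor}+\zeta D^{\rm unit}).
\]

\subsection{Acceptance Conditions and Candidate Search}

Each iterate carries a weight $\omega>0$, and a candidate has the weight $\omega^+:=(1-\sigma)\omega$. When $\mu(V)>0$, let
\[
 \theta(V,\omega):=\frac{\mu(V)}{\omega},\qquad
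 \mathcal J(V,\omega):=\omega\max\{1,\ \theta(V,\omega)^{-1},\ \theta(V,\omega)^{-2}\}.
\]
A candidate is \emph{admissible} if it meets the following conditions.
\begin{enumerate}[label=(C\arabic*),itemsep=0.15em]
\item $(1-\sigma)\mu>0$, and exactly one $\zeta$ solves \eqref{eq:zeta}.
\item $W^+$ is strictly interior (and so $\mu(W^+)>0$).
\item $\lambda_{\min}(\Phi(W^+))\ge\gamma\mu(W^+)$.
\item $\mathcal Q(W^+)\le(1-\sigma/4)\mathcal Q(W)$ and $\mathcal J(W^+,\omega^+)\le(1-\sigma/4)\mathcal J(W,\omega)$.
\end{enumerate}

Fix $0<\sigma^{\rm pre}\le\sigma_{\max}<1$. Both methods start from $W_0:=(I,0,I,1,1)$ and $\omega_0:=1$. At $(W,\omega)=(W_k,\omega_k)$ they proceed as follows.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=5em,itemsep=0.15em]
\item Test a bounded number of preliminary candidates with $\eta=1$ and $\sigma^{\rm pre}\le\sigma\le\sigma_{\max}$, generated by any rule. Select the first admissible one.
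\item If there is none, use the fallback candidates
\[
 \eta=1,\qquad\rho=\tfrac18,\qquad\alpha=\arcsin(\sigma_{\max}2^{-j}),\qquad\beta=2^{-\ell}\qquad(j,\ell=0,1,\ldots).
\]
Stage $i=0,1,\ldots$ tests the pairs with $\max\{j,\ell\}=i$ in lexicographic order. Select the first admissible one.
\item (CA-OFAS only.) If amplification is activated, test a bounded number of candidates with $\eta>1$ whose $\sigma$ is larger than the selected value and at most $\sigma_{\max}$. The first admissible one, if any, replaces the selection.
\item Set $(W_{k+1},\omega_{k+1}):=(W^+,\omega^+)$ for the selected candidate, and denote its value of $\sigma$ by $\sigma_k$.
\end{enumerate}
The particular trial values that \cite{YY} prescribes in Steps~1 and~3 play no role below. As in that paper, we study the sequence obtained by iterating without a stopping test.

\section{Long-Step Analysis}
\label{sec:analysis}

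We first show that (C1) and (C4) hold for all candidates, and then that (C2) and (C3) hold for small ones. The iteration bound follows by locating one small candidate in the fallback search.

\subsection{Balanced Directions and Exact Decrease}

Suppose that $\Psi(V)=t\Psi(W)$ for some $t\in\R$. Then $\mu(V-tW)=0$ by \eqref{eq:skew}, and expanding by \eqref{eq:quadratic} gives
\begin{equation}
 \nu\mu(V)=t\,\{\tr\B(W,V)-t\nu\mu\}.
 \label{eq:key}
\end{equation}
We call a direction $D$ \emph{balanced with rate $t$} if
\[
 \Psi(D)=t\Psi(W)\qquad\text{and}\qquad\tr\B(W,D)=t\nu\mu.
\]
Balanced directions form a linear space on which the rate is linear. By \eqref{eq:key}, every balanced $D$ satisfies $\tr\Phi(D)=\nu\mu(D)=0$. Moreover, $\Gmap(A)$ is balanced with rate $0$ whenever $\tr A=0$.

\begin{lemma}[Exact decrease for every candidate]
\label{lem:exact}
Let $W\in\Nlong(\gamma)$. For every candidate, $\zeta=0$ is the unique solution of \eqref{eq:zeta}. The directions $\dot W$, $U$, and $E:=U+\beta D^{\rm cor}$ are balanced, and $W^+=W+E$ satisfies
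\begin{equation}
 \Psi(W^+)=(1-\sigma)\Psi(W),\qquad \mu(W^+)=(1-\sigma)\mu.
 \label{eq:exact}
\end{equation}
In particular, (C1) and (C4) hold.
\end{lemma}

\begin{proof}
Since $\tr H=\nu\mu$, the direction $\dot W$ is balanced with rate $1$. Hence $\tr\Phi(\dot W)=0$, so $\ddot W$ is balanced with rate $0$, and $U$ is balanced with rate $-\sigma$. All three terms in \eqref{eq:Delta} now have trace zero. Thus $D^{\rm cor}$ is balanced with rate $0$, and $E$ is balanced with rate $-\sigma$.

For any $\zeta\in\R$, the vector $V:=W+E+\zeta D^{\rm unit}$ therefore has $\Psi(V)=(1-\sigma)\Psi(W)$. Since $\B(W,W)=2H$, it also has $\tr\B(W,V)=(2-\sigma)\nu\mu+\zeta\nu$. Equation~\eqref{eq:key} with $t=1-\sigma$ yields
\[
 \mu(V)=(1-\sigma)(\mu+\zeta).
\]
The case $\beta=1$ shows that \eqref{eq:zeta} holds exactly when $\zeta=0$, which gives (C1). The case $\zeta=0$ gives \eqref{eq:exact}. By \eqref{eq:exact}, $\theta(W^+,\omega^+)=\theta(W,\omega)$, and both $\mathcal Q$ and $\mathcal J$ are multiplied by $1-\sigma$. This gives (C4).
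\end{proof}

\subsection{Admissibility of Small Candidates}

The centering term improves the neighborhood inequality by an amount of order $\beta\mu$. When $\sigma\le\beta$, all remaining terms are of order $\beta^2\nu\mu$. The next proposition makes this comparison precise.

\begin{proposition}[A threshold for admissibility]
\label{prop:small}
Let $W\in\Nlong(\gamma)$. A candidate with $\eta=1$, $\rho=1/8$, and $\alpha=\arcsin\sigma$ is admissible whenever
\[
 0<\sigma\le\beta\le\bar\beta:=\frac{\gamma(1-\gamma)}{64\nu}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:exact}, only (C2) and (C3) remain to be checked, and Lemma~\ref{lem:basic}(ii) applies to $\dot W$, $U$, and $E$. Using \eqref{eq:Delta} and $\psi\ddot W=\Gmap(2\psi\Phi(\dot W))$, write the step as
\begin{equation}
 E=-\sigma\dot W+\frac{\beta(1-\sigma)}8D^{\rm cen}+\Gmap(F),\qquad
 F:=(1-\beta)\,2\psi\Phi(\dot W)+\beta\,\Phi(U).
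 \label{eq:step}
\end{equation}

We first bound $E$. By the injectivity in Lemma~\ref{lem:basic}(i), the sum $P+R$ equals $Q$ for $\dot W$ and $\mu Q^{-1}-Q$ for $D^{\rm cen}$. Hence \eqref{eq:H} gives
\[
 |\dot W|^2=\frac{\nu}{\gamma},\qquad
 |D^{\rm cen}|^2=\frac{\mu^2\tr H^{-1}-\nu\mu}{\gamma\mu}\le\frac{\nu}{\gamma^2}.
\]
Thus $\sigma|\dot W|$ and $\beta|D^{\rm cen}|$ are at most $s:=\beta\sqrt\nu/\gamma$, and $s\le1/64$. Also, $0\le\psi\le\psi(2-\psi)=\sigma^2$. Applying Lemma~\ref{lem:basic}(ii) and \eqref{eq:G} alternately, we obtain
\begin{align*}
 \norm{2\psi\Phi(\dot W)}&\le\gamma\mu s^2,&
 |U|&\le s+s^2\le2s,\\
 \norm{\Phi(U)}&\le2\gamma\mu s^2,&
 \norm F&\le2\gamma\mu s^2,\\
 |E|&\le s+\tfrac18s+2s^2\le2s,&
 \norm{\Phi(E)}&\le2\gamma\mu s^2.
\end{align*}

By Lemma~\ref{lem:basic}(ii), $P(E)$ and $R(E)$ have norm at most $2s\sqrt{\gamma\mu}<\lambda_{\min}(Q)$. Therefore $Q+P(E)$ and $Q+R(E)$ are positive definite, which is (C2).

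For (C3), equations \eqref{eq:quadratic} and \eqref{eq:step} give
\[
 \Phi(W^+)=H+\B(W,E)+\Phi(E)
 =(1-\sigma)\Bigl\{\Bigl(1-\frac\beta8\Bigr)H+\frac\beta8\mu\bar I\Bigr\}-F+\Phi(E).
\]
Since $H\succeq\gamma\mu\bar I$, $\mu(W^+)=(1-\sigma)\mu$, and $\sigma\le1/2$, it follows that
\[
 \lambda_{\min}(\Phi(W^+))-\gamma\mu(W^+)
 \ge\frac{\beta(1-\gamma)\mu}{16}-4\gamma\mu s^2
 =\frac{4\nu\mu\beta}{\gamma}\,(\bar\beta-\beta)\ge0.\qedhere
\]
\end{proof}

\subsection{The Iteration Bound for Both Methods}

Set
\[
 c:=\min\Bigl\{\sigma^{\rm pre},\ \frac{\sigma_{\max}\gamma(1-\gamma)}{128}\Bigr\},\qquad
 q:=1-\frac c\nu,\qquad
 N:=\Bigl\lceil\log_2\frac1{\bar\beta}\Bigr\rceil,\qquad
 \mathcal Q_0:=\mathcal Q(W_0).
\]

\begin{theorem}[Iteration bound for OFAS and CA-OFAS]
\label{thm:main}
Under Assumption~\ref{ass:surjective}, each iteration of either method is well defined and tests at most $(N+1)^2=O((\log\nu)^2)$ fallback candidates. For all $k\ge0$,
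\begin{equation}
 W_k\in\Nlong(\gamma),\qquad \Psi(W_k)=\omega_k\Psi(W_0),\qquad \mu(W_k)=\omega_k\le q^k.
 \label{eq:invariants}
\end{equation}
Consequently,
\[
 \mathcal Q(W_k)=\omega_k\mathcal Q_0\le q^k\mathcal Q_0,\qquad
 \mathcal J(W_k,\omega_k)=\omega_k\le q^k.
\]
If $0<\varepsilon<\mathcal Q_0$, then $\mathcal Q(W_k)\le\varepsilon$ for all $k\ge K_\varepsilon$, where
\[
 K_\varepsilon:=\Bigl\lceil\frac{\log(\mathcal Q_0/\varepsilon)}{-\log q}\Bigr\rceil
 \le\Bigl\lceil\frac\nu c\log\frac{\mathcal Q_0}{\varepsilon}\Bigr\rceil
 =O\Bigl(\nu\log\frac1\varepsilon\Bigr)\qquad(\varepsilon\downarrow0).
\]
\end{theorem}

\begin{proof}
The initial point satisfies \eqref{eq:invariants}. Assume that $W_k$ does. We have $\bar\beta/2<2^{-N}\le\bar\beta$, so the fallback pair $(j,\ell)=(N,N)$ is admissible by Proposition~\ref{prop:small}. Hence Step~2, if it is reached, ends by stage $N$ and selects a candidate with
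\[
 \sigma\ge\sigma_{\max}2^{-N}>\frac{\sigma_{\max}\bar\beta}{2}\ge\frac c\nu.
\]
A preliminary candidate has $\sigma\ge\sigma^{\rm pre}\ge c/\nu$, and Step~3 can only increase $\sigma$. Thus $\sigma_k\ge c/\nu$ in every case. The selected candidate satisfies (C2) and (C3), so $W_{k+1}\in\Nlong(\gamma)$ by Lemma~\ref{lem:basic}(iv). By Lemma~\ref{lem:exact}, $\Psi$, $\mu$, and $\omega$ are all multiplied by $1-\sigma_k\le q$. This proves \eqref{eq:invariants} by induction. The other claims follow from the definitions of $\mathcal Q$ and $\mathcal J$ and from $-\log q\ge c/\nu$.
\end{proof}

\begin{remark}[Comparison of constants]
\label{rem:constants}
Theorem~4.7 and Corollary~4.8 of \cite{YY} use the factor $q_\gamma=1-\widehat c_\gamma/\nu$, where $\widehat c_\gamma\le\frac14\min\{\sigma^{\rm pre},\sigma_{\max}b_\gamma/2\}$. The definitions in Appendix~A.2 of that paper give
\[
 \overline A_\gamma\ge\frac{\sqrt2}{8\gamma},\qquad
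 \overline B_\gamma\ge\frac4\gamma\,\overline A_\gamma,\qquad
 b_\gamma\le\frac{1-\gamma}{512\,\overline B_\gamma^{\,2}}\le\frac{\gamma^4(1-\gamma)}{256}.
\]
Hence $c\ge4\widehat c_\gamma$ and $q<q_\gamma$. Theorem~\ref{thm:main} therefore implies both statements, including their explicit constants.
\end{remark}

\subsection{Recovery of a Solution of the SDP}

The proof of the main theorem is complete. We add a consequence for the normalized iterates $Z_k:=(X_k,y_k,S_k)/\tau_k$. The stopping test of \cite{YY} is $\mathcal Q_{\rm SDP}(W_k)\le\delta$, where
\[
 \mathcal Q_{\rm SDP}(W):=\max\Bigl\{\frac{\norm{\Rp(W)}}\tau,\ \frac{\norm{\Rd(W)}}\tau,\ \frac{X\bullet S}{\tau^2},\ \frac{|C\bullet X-b^Ty|}\tau\Bigr\}.
\]
Because $\mu(W_k)=\omega_k$, the usual HSD argument for bounding $\tau_k$ from below \cite{YTM,PS} applies directly.

\begin{corollary}[Accuracy after normalization]
\label{cor:recovery}
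Suppose in addition that $p^*=d^*$ and that both values are attained. Let $\mathcal Z^*$ be the set of optimal triples, fix $(X^*,y^*,S^*)\in\mathcal Z^*$, and put
\[
 \Lambda:=1+\tr X^*+\tr S^*,\qquad
 \Theta:=\frac{\mathcal Q_0\Lambda}\gamma+\frac{\nu\Lambda^2}{\gamma^2}.
\]
For either method and all $k\ge0$, we have $\tau_k\ge\gamma/\Lambda$ and $\mathcal Q_{\rm SDP}(W_k)\le\Theta q^k$. Thus the stopping test holds for all $k\ge(\nu/c)\log(\Theta/\delta)$. The sequence $\{Z_k\}$ is bounded, its distance to $\mathcal Z^*$ tends to zero, and its primal and dual objective values tend to $p^*$.
\end{corollary}

\begin{proof}
The kernel of $\Psi$ contains $W^*:=(X^*,y^*,S^*,1,0)$ and $V_k:=W_k-\omega_kW_0$. By \eqref{eq:skew}, $\mu(V_k)=0$ and $\mu(V_k+W^*)-\mu(V_k)-\mu(W^*)=0$. Since $\mu(W_k)=\omega_k$, these two equations read
\begin{align}
 \tr X_k+\tr S_k+\tau_k+\kappa_k&=\nu(1+\omega_k),\label{eq:trace}\\
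 X_k\bullet S^*+X^*\bullet S_k+\kappa_k&=\Lambda\omega_k.\notag
\end{align}
The second gives $\kappa_k\le\Lambda\omega_k$. Membership in $\Nlong(\gamma)$ gives $\tau_k\kappa_k\ge\gamma\omega_k$, and so $\tau_k\ge\gamma/\Lambda$. Both $X_k\bullet S_k$ and $\tau_k\kappa_k$ are at most $\nu\omega_k$, and $C\bullet X_k-b^Ty_k=\Rg(W_k)-\kappa_k$. Therefore
\[
 \mathcal Q_{\rm SDP}(W_k)\le\frac{\omega_k\mathcal Q_0}{\tau_k}+\frac{\nu\omega_k}{\tau_k^2}\le\Theta q^k.
\]
By \eqref{eq:trace}, $X_k$, $S_k$, and $\tau_k$ are bounded. So is $y_k$, because $\A^*(y_k)=\Rd(W_k)+C\tau_k-S_k$ and $\A^*$ is injective. Hence $\{Z_k\}$ is bounded. Each accumulation point is feasible with zero duality gap, and thus lies in $\mathcal Z^*$. The convergence claims follow.
\end{proof}

This recovers the convergence statements and the $O(\nu\log(1/\delta))$ bound of \cite[Theorem~4.11]{YY} without the assumption that $\mathcal Z^*$ is bounded. The coefficient of $\log(1/\delta)$ is smaller here. The problem-dependent constant inside the logarithm is different, and we do not claim that it is smaller.

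\begin{remark}[Several semidefinite blocks]
For blocks of orders $n_1,\ldots,n_J$, take all matrices block diagonal and set $\nu=1+\sum_jn_j$. The proofs are unchanged.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Every candidate step of OFAS and CA-OFAS is a balanced direction. This fact gives the exact rate of progress, and it also gives the orthogonality needed to estimate the step as a whole. The $O(\nu\log(1/\varepsilon))$ bound of Yamashita and Yang then follows from the admissibility of one diagonal pair in the fallback grid. The argument also shows that, in exact arithmetic, the computation of $\zeta$ and the tests (C1) and (C4) can be omitted without changing any iterate. Whether they remain useful as safeguards against rounding errors is a computational question that we have not examined.

\end{document}
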